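# The Private Perceptron: Optimal Mistake Bounds Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron learns a halfspace of margin $\gamma$ with at most $1/\gamma^2$ mistakes, whatever the dimension $d$, the horizon $T$, and the adversary. We determine what remains of this guarantee when the sequence of classifiers must be $(\varepsilon,\delta)$-differentially private and the adversary is adaptive. For $d\gtrsim\gamma^{-2}\log T$ and every $\delta\le T^{-3}$, we find the optimal mistake bound up to a constant factor. For polynomially small $\delta$, and ignoring logarithms, it is

$$\min\left\{T,\ \frac{\sqrt d}{\varepsilon\gamma^2},\ \frac{(dT)^{1/4}}{\varepsilon\gamma^{3/2}},\ \frac{\sqrt T}{\varepsilon\gamma^2}\right\}.$$

Under pure privacy it is $\Theta(\min\{T,d/(\varepsilon\gamma^2)\})$. The upper bounds are attained by efficient proper learners, and the lower bound holds for all learners. We also show that the optimal dimension-free regret for Lipschitz generalized linear losses grows as $T^{3/4}$. The lower bound extends the multiplicative-weights adversary of Li, Wang and Ye (2024) from pure to approximate privacy.

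## 1 Introduction

Spam filters and fraud detectors are retrained as they run, on records that belong to individuals. Their inputs also react to them, since whoever sees today's classifier can shape tomorrow's examples. A learner for such a task must both protect its data and withstand this feedback.

Without privacy, the classical solution is the Perceptron. If examples in the unit ball are separable with margin $\gamma$, it makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). The bound involves neither the dimension nor the length of the stream, and it holds for adaptively chosen examples.

Differential privacy (DP) (Dwork et al., 2006) requires that no single example have much influence on what the learner publishes. In batch learning, the benefit of a margin survives this requirement. At constant accuracy, $\tilde O(1/(\varepsilon\gamma^2))$ examples suffice in any dimension (Nguyen et al., 2020).

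The online picture is incomplete. Jain et al. (2012) asked for private online methods that depend only polylogarithmically on the dimension. The private Winnow of Bun and Fang (2026) has this property, but its guarantee is for oblivious adversaries. Against adaptive adversaries, general optimization methods pay a polynomial in $d$ (Kairouz et al., 2021), and running a fresh learner in every round pays $\sqrt T$ (Golowich and Livni, 2021). Li et al. (2025) reduced this $\sqrt T$ to $\log T$ for all classes of finite Littlestone dimension. Their theorem does not cover margin halfspaces, whose labels are promised only away from the boundary.

This leaves a basic problem. Is there a private Perceptron whose mistake bound against adaptive adversaries is polylogarithmic in both $d$ and $T$? If not, what is the best possible bound?

### 1.1 Main Results

The answer to the first question is no. We answer the second up to a constant factor, under the assumptions in (1) below.

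**The optimal mistake bound.** Under approximate DP there are three regimes, shown in Table 1. The middle one is attained by a Perceptron that combines temporary and permanent noise. The exact rate, including all logarithms, is given in Corollary 4.3. For example, with fixed $\gamma$ and $\varepsilon$, unrestricted dimension and $\delta=T^{-3}$, it is $\Theta(\sqrt T\log T)$. Against oblivious adversaries, $O(\log^2T)$ mistakes suffice in the same setting.

| Constraint | $d\le\gamma^2T$ | $\gamma^2T\le d\le T/\gamma^2$ | $d\ge T/\gamma^2$ |
|---|---|---|---|
| No DP | $1/\gamma^2$ | $1/\gamma^2$ | $1/\gamma^2$ |
| Approximate DP | $\sqrt d/(\varepsilon\gamma^2)$ | $(dT)^{1/4}/(\varepsilon\gamma^{3/2})$ | $\sqrt T/(\varepsilon\gamma^2)$ |
| Pure DP | $d/(\varepsilon\gamma^2)$ | $T$ | $T$ |

*Table 1: Optimal mistake bounds against adaptive adversaries. Entries are capped at $T$, and logarithmic factors are omitted.*

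**The optimal regret for generalized linear losses.** Let $\lambda=\sqrt{\ln(1/\delta)}/\varepsilon$. For convex Lipschitz functions of a linear prediction and $d\ge T$, the optimal regret is

$$\Theta\left(\min\{T,\ \lambda^{1/2}T^{3/4},\ \lambda^{2/3}d^{1/6}T^{1/2}\}\right).$$

The upper bound holds for every $d$. For these losses and constant $\varepsilon$, it improves the factor $d^{1/4}$ of Kairouz et al. (2021) to $d^{1/6}$.

### 1.2 Related Work

Our starting point is the work of Li, Wang and Ye (2024). They proved that point functions over $\mathbb N$ cannot be learned under pure DP against an adaptive adversary. Their adversary draws negative examples by multiplicative weights, which forces even an improper learner to reveal the target. A packing argument finishes their proof. That step fails under approximate DP, where point functions are easy. Their second result, applied to $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors, gives a lower bound of $\Omega(\log T/(\varepsilon\gamma^2))$ for our problem when $T$ is large.

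For prediction from experts, Asi et al. (2023b) proved lower bounds against adaptive adversaries. Li and Ye (2026) showed that $\tilde\Omega(\sqrt T)$ regret is needed against such adversaries even when losses are small. For convex losses, Smith and Thakurta (2013) and Kairouz et al. (2021) gave algorithms based on private prefix sums. The latter has regret $\tilde O(d^{1/4}\sqrt{T/\varepsilon})$, even if the adversary sees the current output. Jain and Thakurta (2014) gave dimension-free batch bounds for generalized linear losses.

Noisy batch Perceptrons were studied by Blum et al. (2005) and Ghazi et al. (2021). Our first algorithm is a routine online version of them. Ghazi et al. also amplify a batch lower bound by placing $1/\gamma^2$ instances on disjoint coordinates, a device we use.

We borrow several other tools. One is the tracing argument of fingerprinting lower bounds (Bun et al., 2014; Dwork et al., 2015). Repeating records to gain a factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman (2016). Lemma 4.1 combines a standard information bound for DP (see De, 2012) with the Gaussian strong data processing inequality (Erkip and Cover, 1998), which Feldman et al. (2025) used to prove memorization lower bounds. It plays the role that quadratic group privacy plays in the packing arguments of Bun and Steinke (2016).

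## 2 Preliminaries

**Notation.** We write $\mathbb B$ for the Euclidean unit ball in $\mathbb R^d$. The function $\operatorname{sign}$ acts coordinatewise, with $\operatorname{sign}(0)=1$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

### 2.1 Online Learning with a Margin

In round $t\in[T]$, the learner publishes a classifier $h_t:\mathbb B\to\{\pm1\}$ and then receives $(x_t,y_t)\in\mathbb B\times\{\pm1\}$. It makes a mistake if $h_t(x_t)\ne y_t$. It is *proper* if every $h_t$ is a halfspace.

An *oblivious* adversary fixes the examples in advance. An *adaptive* adversary chooses $(x_t,y_t)$ using its own coins and $h_1,\dots,h_{t-1}$. It knows the learner's algorithm, but does not see $h_t$ before choosing.

An adversary is *$\gamma$-realizable* if, almost surely, some unit vector $w^\star$ satisfies $y_t\langle w^\star,x_t\rangle\ge\gamma$ for all $t$. This vector may depend on the whole run. Unless stated otherwise, the *mistake bound* of a learner is the supremum of its expected number of mistakes over $\gamma$-realizable adaptive adversaries.

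With *generalized linear losses*, $h_t$ is real-valued. An example is a pair $(x_t,f_t)$, where $x_t\in\mathbb B$ and $f_t:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. The *regret* is

$$\mathbb E\left[\sum_t f_t(h_t(x_t))-\min_{u\in\mathbb B}\sum_t f_t(\langle u,x_t\rangle)\right].$$

### 2.2 Differential Privacy

**Definition 2.1.** Distributions $P$ and $Q$ are *$(\varepsilon,\delta)$-close* if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for every event $O$. An algorithm is *$(\varepsilon,\delta)$-DP* if its output distributions are $(\varepsilon,\delta)$-close on inputs that differ in one entry. Privacy is *pure* if $\delta=0$.

**Adaptive inputs.** For online learners we use the standard adaptive definition (Jain et al., 2023). An adversary interactively generates two streams that differ in at most one round, and the learner receives one of them. The adversary's view consists of its coins and all published hypotheses. The two possible distributions of this view must be $(\varepsilon,\delta)$-close. As usual, this is required whether or not the streams are realizable.

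**The parameters and the rate.** For a sufficiently large absolute constant $C_0$, our mistake bounds assume

$$T\ge2,\quad 0<\gamma\le\tfrac1{25},\quad 0<\varepsilon\le1,\quad 0\le\delta\le T^{-3},\quad d\ge C_0\gamma^{-2}\ln T. \tag{1}$$

With the convention $\ln(1/0)=\infty$, define $\Gamma$, $M^\star$ and $\ell$ by

$$\Gamma=\min\{d,\ \gamma\sqrt{dT\ell},\ T\ell\},\qquad M^\star=\min\left\{T,\ \frac{\sqrt{\Gamma\min\{\Gamma,\ln(1/\delta)\}}}{\varepsilon\gamma^2}\right\},\qquad \ell=\ln\frac{eT}{M^\star}. \tag{2}$$

As a function of $\ell\ge1$, the expression for $M^\star$ is continuous, nondecreasing, and lies in $[1,T]$. Hence (2) has a unique solution, and $1\le\ell\le\ln(eT)$. A reader who ignores logarithms may take $\ell=1$.

## 3 Two Private Perceptrons

Both algorithms in this section are proper and use $O(d)$ arithmetic and sampling operations per round. For $\delta>0$, put $\lambda=\sqrt{\ln(1/\delta)}/\varepsilon$ and $\sigma=12\lambda$.

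### 3.1 Learning with Lazy Updates

In low dimension, it is enough to collect many mistakes before changing the classifier. We then add their sum to the weight vector, together with noise. If the number of collected mistakes is at least the typical norm of the noise, the usual Perceptron analysis applies to these batches.

If $\ln(1/\delta)\le d$, let the noise be $\nu\sim\mathcal N(0,\sigma^2I_d)$. Otherwise let $\nu$ have density proportional to $e^{-\varepsilon\|\nu\|/4}$ (Hardt and Talwar, 2010). Set

$$H=\max\left\{\sqrt{\mathbb E\|\nu\|^2},\ 32\ln(2T^2)/\varepsilon\right\}.$$

> **Algorithm 1: Lazy Perceptron.** Start with $w=0$. At the start of every epoch, set $u=0$, $c=0$ and $\hat H=H+\mathrm{Lap}(4/\varepsilon)$. In round $t$:
> 1. Publish $h_t=\operatorname{sign}\langle w,\cdot\rangle$.
> 2. If $y_t\langle w,x_t\rangle\le0$, add $y_tx_t$ to $u$ and add $1$ to $c$.
> 3. If $c+\mathrm{Lap}(8/\varepsilon)\ge\hat H$, draw a fresh $\nu$, add $u+\nu$ to $w$, and start a new epoch.

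**Theorem 3.1.** *Under (1), Algorithm 1 is $(\varepsilon,\delta)$-DP and has mistake bound $O\big(\sqrt{d\min\{d,\ln(1/\delta)\}}/(\varepsilon\gamma^2)\big)$.*

### 3.2 Learning with Fresh Noise

The dimension enters Theorem 3.1 because the adversary sees the noise and can aim its examples along it. Noise that is redrawn in every round cannot be targeted, so only its projection on $x_t$ matters. However, every such release spends privacy on all earlier examples.

We limit this spending by adding permanent noise to the weights every $B$ rounds. After that step, earlier examples incur no further privacy loss. The fresh noise therefore has to cover only $B$ releases, and the dimension is paid for fewer than $T/B$ times.

> **Algorithm 2: Perceptron with two kinds of noise.** Given $B\in[T]$, set $\tau=\sigma\sqrt B$ and $w=0$. In round $t$:
> 1. Draw $\zeta_t\sim\mathcal N(0,\tau^2I_d)$, set $v_t=w+\zeta_t$, and publish $h_t=\operatorname{sign}\langle v_t,\cdot\rangle$.
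> 2. If $y_t\langle v_t,x_t\rangle\le0$, add $y_tx_t$ to $w$.
> 3. If $B$ divides $t$ and $t<T$, add a fresh $\mathcal N(0,\sigma^2I_d)$ vector to $w$.

Step 3 adds noise $K=\lceil T/B\rceil-1$ times.

**Theorem 3.2.** *Assume (1) and $\delta>0$. Algorithm 2 is $(\varepsilon,\delta)$-DP and has mistake bound at most*

$$\max\left\{M^\star,\ \frac{16\sigma\sqrt{B\ell}}{\gamma^2},\ \frac{4\sigma\sqrt{Kd}}{\gamma}\right\}.$$

Replacing the Perceptron step by a subgradient step gives a regret bound.

**Theorem 3.3.** *Let $T\ge2$, $0<\varepsilon\le1$ and $0<\delta\le T^{-3}$. For generalized linear losses, some $(\varepsilon,\delta)$-DP learner has regret $O(R^\star)$ against adaptive adversaries, where*

$$R^\star=\min\{T,\ \lambda^{1/2}T^{3/4},\ \lambda^{2/3}d^{1/6}T^{1/2}\}.$$

## 4 A Matching Lower Bound

We first describe an adversary for constant margin. We then combine about $1/\gamma^2$ copies of it.

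### 4.1 A Lower Bound for Constant Margin

The adversary of Li et al. (2024) holds a secret point. It presents either that point with a positive label or a decoy with a negative label. A point's chance of serving as the decoy grows multiplicatively each time the learner accepts it. An accurate learner must therefore keep singling out the secret, which pure DP forbids.

The first obstacle is that approximate DP allows a frequently repeated point to be published exactly. We therefore replace the point by a cloud. Draw a Gaussian *center* $\theta\in\mathbb R^n$ and form $k$ *records* $V_i=\operatorname{sign}(\theta+g_i)$, using independent Gaussians $g_i$. A halfspace of constant margin separates the records from all sign vectors that are nearly orthogonal to $\theta$. The following lemma takes the place of the packing argument.

**Lemma 4.1.** *Let $\theta,g_1,\dots,g_k$ be independent $\mathcal N(0,I_n)$ vectors, and let $V_i=\operatorname{sign}(\theta+g_i)$. Let $\Pi$ be the finite-valued output of an $(L,\delta')$-DP algorithm on $(V_1,\dots,V_k)$, where $\delta'\le1/n$. Then*

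$$I(V_1,\dots,V_k;\Pi)\le k(k+1)(L+3).$$

The second obstacle is that this bound is quadratic in $k$. We need to extract information in every round while supplying few positive examples. We present records at rare random times, so that the learner must always be ready to accept one. We also use likelihoods as the multiplicative factors, so that each decoy is drawn from the posterior distribution of a record.

A record and its decoy then have the same distribution given the past. A classifier that tells them apart must carry new information about the record. Over $N$ rounds, an accurate learner reveals $\Omega(N)$ nats. It reveals $\Omega(N\ell)$ nats if it accepts only an $e^{-\Omega(\ell)}$ fraction of the decoys.

Each record can be presented $r\approx L/\varepsilon$ times, where $L\approx\ln(1/\delta)$. A tracing argument shows that the decoys stay nearly orthogonal to $\theta$ as long as $k^2L\ll n$. We can thus take $k^2L\approx\min\{n,N\ell\}$, and the learner makes about $kr$ mistakes.

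### 4.2 Incorporating the Margin

There are two ways to combine copies. Copies on disjoint coordinates can run simultaneously. Each is tested in every round with some probability, so they divide the dimension but not the time.

Copies can also run one after another on the same coordinates. They then divide the time but not the dimension. This relies on posterior sampling. If the history includes all earlier records, a decoy is independent of all earlier centers, so the copies barely interfere.

We use $a$ phases of $N$ rounds, each with $b$ blocks of $n$ coordinates, where $ab\approx\gamma^{-2}$. Maximizing $\min\{d/b,\ T\ell/a\}$ gives the quantity $\Gamma$ in (2).

Let $e_0$ be a coordinate vector outside the blocks, and let $\iota_j:\mathbb R^n\to\mathbb R^d$ be the embedding into block $j$. For $v\in\{\pm1\}^n$, define the unit vector

$$\phi_j(v)=\frac{1}{\sqrt2}\left(e_0+\frac{\iota_j(v)}{\sqrt n}\right).$$

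> **Algorithm 3: Adaptive adversary.** Let $q=bkr/(4N)$. At the start of each phase, draw fresh independent $\theta_j,g_{j,i}\sim\mathcal N(0,I_n)$ for $j\in[b]$ and $i\in[k]$. Set $V_{j,i}=\operatorname{sign}(\theta_j+g_{j,i})$. In each round $t$ of the phase:
> 1. Draw $(j_t,i_t)$ uniformly from $[b]\times[k]$, and draw $\xi_t\sim\mathrm{Bernoulli}(q)$.
> 2. Draw a decoy $V'_t$ from the conditional law of $V_{j_t,i_t}$ given the history.
> 3. If $\xi_t=1$ and record $(j_t,i_t)$ has been presented fewer than $r$ times, present $(\phi_{j_t}(V_{j_t,i_t}),+1)$. Otherwise present $(\phi_{j_t}(V'_t),-1)$.
> 4. Append $(h_t,j_t,i_t,\xi_t,V'_t)$ to the history.
>
> When the phase ends, append its records to the history.

Only the values of $h_t$ on the points $\phi_j(v)$ are stored, so the history is finite-valued. The conditional laws in Step 2 are defined round by round from the prior and the learner's algorithm. On histories of probability zero we use the uniform law. Step 2 is thus a fixed sampling rule that reads only the history and $(j_t,i_t)$.

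**Theorem 4.2.** *Under (1), every $(\varepsilon,\delta)$-DP learner, proper or not, has mistake bound $\Omega(M^\star)$.*

### 4.3 Comparing to the Upper Bounds

Algorithm 1 matches Theorem 4.2 when $\Gamma=d$. In the other nontrivial cases, Algorithm 2 matches it with $B=\lceil\Gamma/\ell\rceil$.

**Corollary 4.3.** *Under (1), the optimal mistake bound of an $(\varepsilon,\delta)$-DP learner is $\Theta(M^\star)$. For $\delta=0$, it is $\Theta(\min\{T,d/(\varepsilon\gamma^2)\})$.*

The hinge loss turns the lower bound on mistakes into one on regret.

**Corollary 4.4.** *In the setting of Theorem 3.3, if $d\ge T$, the optimal regret is $\Theta(R^\star)$.*

Adaptivity is essential for these lower bounds, as a standard reduction shows. Fix a realizable stream and project it randomly to $O(\gamma^{-2}\log T)$ dimensions. By the Johnson–Lindenstrauss lemma, with probability $1-1/T$ all inner products among $w^\star,x_1,\dots,x_T$ change by at most $\gamma/4$. A $(\gamma/4)$-net of the ball of radius 2 then contains a perfect classifier.

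For $E$ experts, one of which is perfect, Asi et al. (2023a) give an $\varepsilon$-DP algorithm against oblivious adversaries. With probability $1-\beta$ it makes $O((\log^2E+\log(T/\beta)\log(E/\beta))/\varepsilon)$ mistakes. Running it on the net with $\beta=1/T$ gives $O(\log^2T\log^2(1/\gamma)/(\varepsilon\gamma^4))$ expected mistakes in every dimension.

## 5 Discussion

Against adaptive adversaries, a private learner must pay polynomially in either the dimension or the horizon. We have determined this trade-off under (1). Several cases remain.

**Very small margins.** We assume $d\gtrsim\gamma^{-2}\log T$. When $d$ is much smaller than $\gamma^{-2}$, the Perceptron is suboptimal even without privacy, and we do not determine the private rate. Likewise, Corollary 4.4 does not cover $d<T$.

**Larger $\delta$.** We have not optimized the exponent in $\delta\le T^{-3}$. We do not know the rate for constant $\delta$.

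**Efficient adversaries.** Algorithm 3 samples from a posterior, which may be computationally hard. Cryptography might allow better learners against polynomial-time adversaries.

**Smooth losses.** Our regret lower bound uses the hinge loss. It does not determine the dimension-free regret for the square loss.

## Appendix A. Additional Preliminaries

We use the tail bounds $\Pr[\mathcal N(0,s^2)\ge z]\le e^{-z^2/(2s^2)}$ for $z>0$ and $\Pr[\chi^2_n>2n]\le e^{-n/8}$. Recall also that if $\ln(dP/dQ)\le\varepsilon$ with $P$-probability at least $1-\delta$, then $P(O)\le e^\varepsilon Q(O)+\delta$ for all $O$.

**Fact A.1 (Gaussian privacy loss).** Consider a sequence of releases, the $i$-th of which adds fresh $\mathcal N(0,\sigma_i^2I_d)$ noise. Suppose that, given the earlier releases, its mean differs between two experiments by a fixed vector $\Delta_i$. The log-likelihood ratio is then distributed as $\mathcal N(\rho,2\rho)$, where $\rho=\sum_i\|\Delta_i\|^2/(2\sigma_i^2)$. If $\rho\le4/\sigma^2$, then with probability at least $1-\delta$ it is at most

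$$\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon/36+\varepsilon/3\le\varepsilon/2.$$

**Fact A.2 (AboveThreshold; Dwork and Roth, 2014).** Add $\mathrm{Lap}(4/\varepsilon)$ noise to a threshold, and independent $\mathrm{Lap}(8/\varepsilon)$ noise to each query in a sequence of sensitivity-1 queries. Reporting the first noisy query that reaches the noisy threshold, or that none does, is $(\varepsilon/2,0)$-DP.

**Fact A.3 (Entropy power inequality, Lieb's form; see Dembo et al., 1991).** Let $X,Y\in\mathbb R^n$ be independent, with bounded densities and finite second moments. For $\kappa\in[0,1]$, the differential entropy $\mathsf h$ satisfies

$$\mathsf h(\sqrt\kappa X+\sqrt{1-\kappa}\,Y)\ge\kappa\,\mathsf h(X)+(1-\kappa)\,\mathsf h(Y).$$

## Appendix B. Proofs from Section 3

### B.1 Proof of Theorem 3.1

*Privacy.* Fix the adversary's coins, and add the epoch boundaries and weight vectors to its view. A view determines both input streams. Its density is a product over epochs. Each epoch contributes the probability of its length and, if it is completed, the density of the next weight vector.

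These factors agree in the two experiments, except in the epoch containing the differing example. In that epoch the counters differ by at most 1, and the sums $u$ differ by at most 2 in norm. By Fact A.2, the first factor changes by at most $e^{\varepsilon/2}$. The second also changes by at most $e^{\varepsilon/2}$. This holds always for the density proportional to $e^{-\varepsilon\|\nu\|/4}$, and with probability at least $1-\delta$ for Gaussian noise, by Fact A.1.

*Mistakes.* Draw the at most $2T$ Laplace variables in advance. With probability at least $1-1/T$, all have magnitude at most $H/4$. The complementary event contributes at most one expected mistake, so condition on values with this property. Every completed epoch then has $c\ge H/2$, and every epoch has $c\le3H/2+1\le2H$.

Let $U$ be the number of completed epochs and $\bar\nu$ the sum of their noise vectors. In each epoch, $\langle w,u\rangle\le0$ and $\|u\|\le2H$. Each noise vector has mean zero and is drawn after the decision to end the epoch. Hence the final $w$ satisfies

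$$\mathbb E\|w\|^2\le5H^2\,\mathbb EU,\qquad\mathbb E\|\bar\nu\|^2\le H^2\,\mathbb EU.$$

By realizability, $\gamma HU/2\le\langle w^\star,w-\bar\nu\rangle\le\|w\|+\|\bar\nu\|$. Taking expectations gives $\gamma\,\mathbb EU/2\le(\sqrt5+1)\sqrt{\mathbb EU}$, so $\mathbb EU\le42/\gamma^2$. There are at most $2H(U+1)$ mistakes.

Finally, $\mathbb E\|\nu\|^2$ equals $d\sigma^2$ for the first noise distribution and $16d(d+1)/\varepsilon^2$ for the second. By (1), $H=O(\sqrt{d\min\{d,\ln(1/\delta)\}}/\varepsilon)$. ∎

### B.2 Proof of Theorem 3.2

*Privacy.* Add to the view every $v_t$, and the value of $w$ after each noise addition in Step 3. The update in a round depends only on $v_t$ and the current example. For a fixed view, all updates therefore agree in the two experiments, except in the round with the differing example. There they differ by a vector $\Delta$ with $\|\Delta\|\le2$.

Condition on the view up to that round. The shift $\Delta$ affects at most $B-1$ releases of variance $\sigma^2B$, followed by at most one of variance $\sigma^2$. The latter is the new value of $w$ itself, so the two states agree afterwards. Fact A.1 applies with $\rho\le2/\sigma^2+2/\sigma^2$.

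*Mistakes.* Let $M$ be the expected number of updates, which bounds the expected number of mistakes. We may assume $M>M^\star$, so that $\ln(T/M)\le\ell$.

Let $w_t$ be the state before round $t$, and let $s_t=y_t\langle w_t,x_t\rangle$. Let $p_t$ be the probability of an update, given everything before round $t$ and $(x_t,y_t)$. The noise $\zeta_t$ is independent of these variables. Thus $p_t\le e^{-s_t^2/(2\tau^2)}$ when $s_t>0$, and in all cases

$$p_ts_t\le\tau p_t\sqrt{2\ln(1/p_t)}.$$

The function $p\sqrt{\ln(1/p)}$ is concave on $[0,1]$, being the geometric mean of the nonnegative concave functions $p$ and $p\ln(1/p)$. Jensen's inequality gives

$$\mathbb E\|w_{T+1}\|^2\le M+2\sum_t\mathbb E[p_ts_t]+Kd\sigma^2\le M+2\tau M\sqrt{2\ln(T/M)}+Kd\sigma^2.$$

Since $\tau,\ell\ge1$, this is at most $4M\tau\sqrt\ell+Kd\sigma^2$.

Let $\bar\nu$ be the total noise added in Step 3. The updates sum to $w_{T+1}-\bar\nu$, so realizability implies

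$$\gamma M\le\mathbb E\|w_{T+1}\|+\mathbb E\|\bar\nu\|\le2\sqrt{M\tau\sqrt\ell}+2\sigma\sqrt{Kd}.$$

One of the last two terms is at least $\gamma M/2$, which proves the bound. ∎

### B.3 Proof of Theorem 3.3

Modify Algorithm 2 to publish $h_t=\eta\langle v_t,\cdot\rangle$, for a parameter $\eta>0$. In Step 2, subtract $c_tx_t$ from $w$, where $c_t\in[-1,1]$ is the right derivative of $f_t$ at $h_t(x_t)$. The privacy proof is unchanged.

With the notation above, $-\sum_tc_tx_t=w_{T+1}-\bar\nu$, and

$$2\,\mathbb E\sum_tc_t\langle w_t,x_t\rangle\le T+Kd\sigma^2-\mathbb E\|w_{T+1}\|^2.$$

Also $\mathbb E|\langle\zeta_t,x_t\rangle|\le\tau$. By convexity, the regret is at most

$$\mathbb E\max_{u\in\mathbb B}\sum_tc_t\langle\eta v_t-u,x_t\rangle\le\frac\eta2\left(T+Kd\sigma^2-\mathbb E\|w_{T+1}\|^2\right)+\eta T\tau+\mathbb E\|w_{T+1}\|+\mathbb E\|\bar\nu\|.$$

Apply $z\le1/(2\eta)+\eta z^2/2$ to the last two norms. The result is at most $1/\eta+\eta(T/2+T\tau+Kd\sigma^2)$.

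Choose $B=\min\{T,\lceil(d\sigma)^{2/3}\rceil\}$. Then $Kd\sigma^2\le T\tau$, since either $K=0$ or $B^{3/2}\ge d\sigma$. Optimizing $\eta$ gives regret

$$O(\sqrt{T\tau})=O\left(\min\{\sigma^{1/2}T^{3/4},\ \sigma^{2/3}d^{1/6}T^{1/2}\}\right).$$

Always predicting zero has regret at most $T$, which gives the remaining term. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 4.1

*One record.* Let $V$ have any law $\pi$ on $\{\pm1\}^n$. Suppose the output laws $P_v$ are pairwise $(L,\delta')$-close, and let $Q=\sum_v\pi(v)P_v$. For $A_v=\{o:P_v(o)>2e^LQ(o)\}$ we have

$$P_v(A_v)\le e^LQ(A_v)+\delta'\le P_v(A_v)/2+\delta'.$$

Hence $P_v(A_v)\le2\delta'$. Moreover, $P_v(o)/Q(o)\le1/\pi(v)$ everywhere. Splitting the mutual information according to $A_v$ bounds it by

$$\ln(2e^L)+2\delta'\sum_v\pi(v)\ln\frac1{\pi(v)}\le L+\ln2+2\delta'n\ln2\le L+3.$$

Now write $\mathbf V=(V_1,\dots,V_k)$. Given $\theta$, the records are independent. Given $\theta$ and $V_1,\dots,V_{i-1}$, the laws of $\Pi$ for different values of $V_i$ are therefore still $(L,\delta')$-close. The chain rule gives

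$$I(\mathbf V;\Pi\mid\theta)\le k(L+3). \tag{3}$$

*Removing the conditioning.* Put $Z_i=\theta+g_i$ and

$$R=\theta-\sum_{i=1}^kg_i. \tag{4}$$

The vector $R\sim\mathcal N(0,(k+1)I_n)$ is jointly Gaussian with the $Z_i$ and uncorrelated with each of them. It is thus independent of $(Z_1,\dots,Z_k,\Pi)$.

Let $\kappa=k/(k+1)$, $X=\sum_iZ_i/\sqrt{k(k+1)}$ and $Y=R/\sqrt{k+1}$. Both $X$ and $Y$ are standard Gaussian, and $\theta=\sqrt\kappa X+\sqrt{1-\kappa}\,Y$. Apply Fact A.3 conditionally on each value of $\Pi$ of positive probability, and average:

$$\mathsf h(\theta\mid\Pi)\ge\kappa\,\mathsf h(X\mid\Pi)+(1-\kappa)\,\mathsf h(Y).$$

Since $\mathsf h(\theta)=\mathsf h(X)=\mathsf h(Y)$, this says $I(\theta;\Pi)\le\kappa I(X;\Pi)$. The output depends on the Gaussians only through $\mathbf V$. Consequently $I(X;\Pi)\le I(\mathbf V;\Pi)$, and by (3),

$$I(\mathbf V;\Pi)=I(\theta;\Pi)+I(\mathbf V;\Pi\mid\theta)\le\kappa I(\mathbf V;\Pi)+k(L+3).$$

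Rearranging proves the lemma. ∎

### C.2 Analysis of Algorithm 3

Let $C$ be a sufficiently large absolute constant, and let $T$ exceed a sufficiently large absolute constant. In this subsection the learner is $(\varepsilon,\delta)$-DP. The positive integers $a,b,n,N,k,r$ and the real number $L$ satisfy:

- **(P1)** $aN\le T$, $\ bn<d$, $\ ab\le(25\gamma)^{-2}$ and $bkr\le N$.
- **(P2)** $\max\{r\varepsilon,\tfrac12\ln T\}\le L\le\tfrac16\ln(1/\delta)$.
- **(P3)** $Ck^2L\le\min\{n,N\ell\}$ and $Ca\ln T\le n\le T^{3/2}$.

Put $\delta'=re^L\delta$. These conditions give

$$abk\,\delta'\le T\delta^{5/6}\le T^{-3/2}\le1/n. \tag{5}$$

For a given phase, let $\Pi$ be the history after its last round, before its records are appended.

**Claim C.1.** *The randomized map from the $bk$ records of a phase to $\Pi$ is $(L,\delta')$-DP.*

*Proof.* The rule for drawing decoys is fixed, so Algorithm 3 can be run with arbitrary values of the records. Consider changing one record from $v$ to $\tilde v$. For $0\le s\le r$, let experiment $s$ use $\tilde v$ in the first $s$ presentations of that record and $v$ in the others.

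A single adversary can generate the streams of experiments $s-1$ and $s$ together, running the earlier phases itself and padding with fixed examples afterwards. The streams differ in at most one round, because the decoys are computed from the shared history. Moreover, $\Pi$ is a function of this adversary's view. Consecutive experiments therefore give $(\varepsilon,\delta)$-close laws of $\Pi$. Chaining the $r$ inequalities gives parameters $(r\varepsilon,re^{r\varepsilon}\delta)$. ∎

**Claim C.2.** *The expected number of mistakes against Algorithm 3 is at least $\frac1{16}\min\{abkr,\ aNe^{-\ell}\}$.*

*Proof.* Let $\Pi_{<t}$ be the history at the start of round $t$. Apply Lemma 4.1 to one block of one phase, treating the other blocks as internal randomness. By the chain rule, every record of that phase satisfies

$$\sum_{t\text{ in the phase}}I(V_{j,i};h_t\mid\Pi_{<t})\le I(V_{j,i};\Pi)\le k(k+1)(L+3)\le8k^2L\le\frac{N\ell}2. \tag{6}$$

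Condition on $(j_t,i_t)=(j,i)$. This choice is independent of the records, the past and $h_t$. Let $\alpha_{t,j,i}$ be the probability that $h_t$ labels $\phi_j(V_{j,i})$ positive. Let $\beta_{t,j,i}$ be the probability that it labels $\phi_j(V'_t)$ positive.

Given $\Pi_{<t}$, the law of $(V'_t,h_t)$ is the product of the two marginals of $(V_{j,i},h_t)$. The KL divergence of the law of $(\Pi_{<t},V_{j,i},h_t)$ from that of $(\Pi_{<t},V'_t,h_t)$ is therefore $I(V_{j,i};h_t\mid\Pi_{<t})$. By data processing, the binary KL divergence satisfies

$$\mathrm{kl}(\alpha_{t,j,i}\,\|\,\beta_{t,j,i})\le I(V_{j,i};h_t\mid\Pi_{<t}).$$

Let $\alpha$ and $\beta$ be the averages over all $aN$ rounds and all pairs $(j,i)$. Joint convexity of $\mathrm{kl}$ and (6) give

$$\alpha\ln(1/\beta)-\ln2\le\mathrm{kl}(\alpha\,\|\,\beta)\le\ell/2. \tag{7}$$

Suppose first that $\alpha>1/2$. Then (7) gives $\beta\ge e^{-\ell}/4$. The decoy is presented whenever the independent coin $\xi_t$ is zero, which has probability $1-q\ge3/4$. The expected number of mistakes is at least $\frac3{16}aNe^{-\ell}$.

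Now suppose that $\alpha\le1/2$. In expectation, a fixed record is presented at most $Nq/(bk)=r/4$ times. By Markov's inequality, the record selected in a round has already been presented $r$ times with probability at most $1/4$. The expected number of mistakes on positive examples is thus at least

$$aNq\left(1-\alpha-\tfrac14\right)\ge\frac{abkr}{16}.\qquad∎$$

Write $\theta^p_j$ for the center of block $j$ in phase $p$, and define

$$W=-0.3\,e_0+\frac1{\sqrt n}\sum_{p=1}^a\sum_{j=1}^b\iota_j(\theta_j^p).$$

**Claim C.3.** *With probability at least $1-2T^{-3/2}$, every example presented by Algorithm 3 has margin at least $\gamma$ with respect to $W/\|W\|$.*

*Proof.* For block $j$ of phase $p$, write $\theta=\theta_j^p$ and $\Theta=\sum_{p'\ne p}\theta_j^{p'}$. Then

$$\sqrt2\,\langle W,\phi_j(v)\rangle=\frac{\langle v,\theta\rangle+\langle v,\Theta\rangle}{n}-0.3. \tag{8}$$

We establish four estimates.

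*The norm.* The variable $\|W\|^2-0.09$ is distributed as $(a/n)\chi^2_{bn}$. Hence $\|W\|^2\le3ab$, except with probability $e^{-n/8}\le T^{-3}$.

*A record and its own center.* The inner product $\langle V_{j,i},\theta\rangle$ is a sum of $n$ independent copies of $G\operatorname{sign}(G+G')$, where $G,G'$ are independent standard normals. This variable is subgaussian, and its mean is $\frac12\mathbb E|G+G'|=1/\sqrt\pi>1/2$. So $\langle V_{j,i},\theta\rangle\ge n/2$, except with probability $e^{-\Omega(n)}\le T^{-3}$.

*Centers from other phases.* A record is independent of $\Theta$. We show that the same holds for a decoy, conditionally on $(j_t,i_t)=(j,i)$.

The pairs $(V'_t,\Pi_{<t})$ and $(V_{j,i},\Pi_{<t})$ have the same law, and $\Pi_{<t}$ contains all records of earlier phases. Thus $V'_t$ is independent of those records. The run up to round $t$ depends on the earlier centers only through those records, and does not depend on later centers. This proves the independence.

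For a record or a decoy $v$, it follows that $\langle v,\Theta\rangle\sim\mathcal N(0,(a-1)n)$. Hence $|\langle v,\Theta\rangle|\le n/10$, except with probability $2e^{-n/(200a)}\le T^{-3}$.

*A decoy and its own center.* Let $z=\sqrt{18L}$. For each record $(j,i)$, consider the event that some decoy of its phase has $\langle V'_t,g_{j,i}\rangle>z\sqrt n$. Given the Gaussians of the phase, this is an event about $\Pi$.

If we replace $V_{j,i}$ by the all-ones vector, then $\Pi$ becomes independent of $g_{j,i}$. The event then has probability at most $Ne^{-9L}$. Apply Claim C.1 conditionally on the Gaussians, and average. In the actual run, the event has probability at most

$$Ne^{-8L}+\delta'\le T^{-3}+\delta'.$$

The vector $R=\theta-\sum_ig_{j,i}$ from (4) is independent of $\Pi$. So in each round, the vector $R$ of the selected block satisfies $\langle V'_t,R\rangle\le z\sqrt{(k+1)n}$, except with probability $e^{-9L}\le T^{-3}$. Outside these events, (P3) gives

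$$\langle V'_t,\theta\rangle=\langle V'_t,R\rangle+\sum_i\langle V'_t,g_{j,i}\rangle\le3kz\sqrt n\le n/10.$$

There are at most $T$ records and $T$ rounds. By (5), the total failure probability is at most $6T^{-2}+abk\delta'\le2T^{-3/2}$. When no estimate fails, (8) is at least $0.1$ for every record and at most $-0.1$ for every decoy. By (P1), the margin is then at least $0.1/\sqrt{6ab}\ge\gamma$. ∎

**Lemma C.4.** *Under (P1)–(P3), the learner's mistake bound is at least*

$$\tfrac1{16}\min\{abkr,\ aNe^{-\ell}\}-2T^{-1/2}.$$

*Proof.* Draw all the Gaussians in advance. Follow Algorithm 3 until it ends or is about to present an example of margin below $\gamma$ with respect to $W/\|W\|$. From then on, present $(W/\|W\|,+1)$.

This adaptive adversary is always $\gamma$-realizable. With shared randomness, its first $aN$ rounds agree with Algorithm 3 on the event of Claim C.3. The complementary event accounts for at most $T\cdot2T^{-3/2}$ of the expected mistakes in Claim C.2. ∎

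### C.3 Proof of Theorem 4.2

Repeating one unit vector with a single uniformly random label forces $1/2$ expected mistakes. Since $M^\star\le T$, this proves the theorem for bounded $T$. Assume now that $T$ is large, and take $C_0=2C$. By (1), $\Gamma\ge2C\ln T$ and $\gamma^2d\ge\ell$.

Let $m=\lfloor(25\gamma)^{-2}\rfloor\ge1$, and set

$$a=\max\left\{1,\min\left\{m,\left\lfloor\sqrt{mT\ell/d}\right\rfloor\right\}\right\},\qquad b=\lfloor m/a\rfloor,$$

$$N=\lfloor T/a\rfloor,\qquad n=\min\left\{\lfloor(d-1)/b\rfloor,\ \lfloor T^{3/2}\rfloor\right\}.$$

Then $m/2\le ab\le m$. Since $m\ell\le d$, we also have $a\le\sqrt T$ and $T/2\le aN\le T$. Using $m\le\gamma^{-2}$, we obtain

$$N\ell\ge\tfrac12\min\left\{T\ell,\sqrt{dT\ell/m}\right\}\ge\frac\Gamma2,\qquad\frac db\ge\frac{ad}m\ge\tfrac12\min\left\{d,\sqrt{dT\ell/m}\right\}\ge\frac\Gamma2.$$

In addition, $d/b\ge a\gamma^2d\ge2Ca\ln T$ and $\lfloor(d-1)/b\rfloor\ge d/(2b)$. For large $T$, the cap $\lfloor T^{3/2}\rfloor$ exceeds both $\Gamma$ and $Ca\ln T$. Hence $n\ge\max\{\Gamma/4,\ Ca\ln T\}$.

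Next set

$$L=\min\left\{\frac{\ln(1/\delta)}6,\ \frac\Gamma{4C}\right\},\qquad k=\left\lfloor\sqrt{\frac\Gamma{4CL}}\right\rfloor,\qquad r=\left\lfloor\frac L\varepsilon\right\rfloor.$$

We have $L\ge\frac12\ln T\ge1$, so $k,r\ge1$. Conditions (P1)–(P3) hold, except possibly $bkr\le N$. Furthermore,

$$abkr=\Omega\left(\frac{\sqrt{\Gamma L}}{\varepsilon\gamma^2}\right)=\Omega(M^\star).$$

If $bkr>N$, repeatedly subtract one from any of $b,k,r$ that exceeds one, and stop when $bkr\le N$. Keep all other parameters fixed. This preserves the other conditions. Each step at most halves the product, so at the end $abkr\ge aN/2\ge T/4\ge M^\star/4$.

Finally, (2) gives $aNe^{-\ell}\ge M^\star/(2e)$. Lemma C.4 yields $\Omega(M^\star)-2T^{-1/2}$ mistakes. This is $\Omega(M^\star)$, because $M^\star\ge1$ and $T$ is large. ∎

### C.4 Proof of Corollary 4.3

Theorem 4.2 gives the lower bound. If $\Gamma=d$, the upper bound follows from Theorem 3.1 and the trivial bound $T$.

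Suppose $\Gamma<d$. Then either $\Gamma=T\ell$, or $\Gamma^2=\gamma^2dT\ell>\gamma^2\Gamma T$. In both cases $\Gamma\ge\gamma^2T$. If also $\Gamma\le\ln(1/\delta)$, then $M^\star=T$ and the upper bound is trivial. These cases also give the stated formula for $\delta=0$.

It remains to treat $\ln(1/\delta)<\Gamma<d$. Run Algorithm 2 with $B=\lceil\Gamma/\ell\rceil$. Since $\gamma^2d\ge1$ and $T\ge\ell$, we have $\ell\le\Gamma\le T\ell$. Thus $B\le T$ and $B\ell\le2\Gamma$.

If $\Gamma=T\ell$, then $K=0$. Otherwise $Kd\le dT\ell/\Gamma=\Gamma/\gamma^2$. Theorem 3.2 therefore bounds the mistakes by $\max\{M^\star,O(\sigma\sqrt\Gamma/\gamma^2)\}$. Together with the trivial bound $T$, this is $O(M^\star)$. ∎

### C.5 Proof of Corollary 4.4

Theorem 3.3 gives the upper bound. For the lower bound, encode a $\gamma$-realizable stream by the losses $f_t(z)=\max\{0,\gamma-y_tz\}$. The comparator has zero loss, and every mistake of $\operatorname{sign}h_t$ costs at least $\gamma$. For bounded $T$, take $\gamma=1$ and repeat one unit vector with a random label. This gives regret $\Omega(1)$.

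For large $T$, take $\gamma=R^\star/(25T)$. Since $d\ge T$ and $\lambda\ge1$, we have $(R^\star)^2/T\ge T^{1/3}$. Hence $\gamma^2d\ge T^{1/3}/625$, and (1) holds.

Now $\Gamma\ge\min\{T,\gamma\sqrt{dT}\}\ge\gamma T$, so $\Gamma/(\varepsilon\gamma^2)\ge T$. The inequality $\gamma T\le R^\star$ also gives

$$\frac{\lambda\sqrt\Gamma}{\gamma^2}\ge\min\left\{\frac{\lambda\sqrt T}{\gamma^2},\ \frac{\lambda(dT)^{1/4}}{\gamma^{3/2}}\right\}\ge T.$$

Therefore $M^\star=T$. By Theorem 4.2, the regret is $\Omega(\gamma T)=\Omega(R^\star)$. ∎
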